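# HOW SMALL CAN THE ACTIVITY TOLERANCE BE? SHARP INTEGRAL TESTS FOR TRUST REGION PROJECTED EXACT PENALTY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected $\ell_1$-exact penalty algorithm treats a constraint as active when its value is within a tolerance $\varepsilon$ of zero. We ask how small $\varepsilon=\theta(\delta)$ may be in terms of the trust region radius $\delta$, where $\theta(\delta)/\delta$ is nondecreasing. We assume a fixed penalty parameter, a compact level set, bounded model Hessians, and at most $t$ nearly active constraints, with independent gradients. Steps achieve a fraction of the Cauchy decrease and are multiplied by a uniform random factor. Let $I_q=\int_0^1(\theta(\delta)/\delta)^q\,d\delta/\delta$. If the working set is recomputed at every iteration and $\theta(\delta)/\delta^2\to\infty$, then an approximate first-order point is found almost surely, for all such problems and steps, if and only if $I_t=\infty$. If nearly active constraints are retained once found, the criterion becomes $I_1=\infty$, for every $t$. Thus, with retention, $\delta/\log(1/\delta)$ is large enough, while $\delta/\log^{1.01}(1/\delta)$ and $\delta^2$ are not. For unscaled steps we analyze a linear program in two variables exactly. On it, the algorithm of Ahmadzadeh and Mahdavi-Amiri, in exact arithmetic and with exact Hessians, converges to a nonstationary point from almost every start in a half-strip.

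**Keywords.** Activity tolerance; Almost sure convergence; Exact penalty function; Integral test; Jamming; Trust region.

## 1. INTRODUCTION

Active set methods for nonlinear optimization problems (NLPs) must decide which constraints to treat as equalities. If only the exactly active ones are used, the iterates may *jam*, that is, converge to a nonstationary point [16]. The customary remedy, which goes back to Zoutendijk [18], is to include every constraint whose value is within a tolerance of zero.

Coleman and Conn [8] built their projected $\ell_1$-exact penalty method on this device. Trust region versions were given by Ansari and Mahdavi-Amiri [2] and by Ahmadzadeh and Mahdavi-Amiri [1]. Such a version carries two lengths, the tolerance $\varepsilon_k$ and the radius $\delta_k$. In [1] they are coupled by $\varepsilon_k\le\delta_k^2$, so that the penalty terms omitted from the model are no larger than the Taylor error. This raises a question: *how small can the tolerance be, as a function of the radius, before global convergence is lost?*

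The earlier work known to us concerns the two ends of this question. At one end, convergence holds when the model sees the kinks that a step can reach. This is arranged by linearizing all constraints [5], by using the generalized gradients on the whole trust region [7], or by adding the pieces met at trial points [14]. In particular, Christof, De los Reyes and Meyer [7, Assumption 2.4] require the objective to exceed its model by at most $o(\delta)$ on the whole region. Tolerances proportional to the step size are also used in direct search [13]. At the other end, methods without neighborhood information can fail. Trust region examples appear in [3] and [7, Section 2.2], and Asl and Overton [4] proved failure from almost every start for the Armijo–Wolfe gradient method on a simple convex function.

Here, we locate the boundary between these two behaviors for randomly scaled steps. Write $\varepsilon=\theta(\delta)$, with $\theta(\delta)/\delta$ nondecreasing, and put
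$$I_q(\theta):=\int_0^1\Big(\frac{\theta(\delta)}{\delta}\Big)^{q}\,\frac{d\delta}{\delta}. \tag{1.1}$$
Consider problems with a compact level set and at most $t$ nearly active constraints, whose gradients are independent. Keep the penalty parameter fixed, and allow bounded model Hessians and any steps with a fraction of the Cauchy decrease. Theorem 4.2 gives the following conditions, which are necessary and sufficient for almost sure termination on this whole class.

| Working set | Condition | Values of $\nu\ge0$ for which $\theta=\delta/\log^{\nu}(e+1/\delta)$ works |
|---|---|---|
| recomputed at each iteration (assuming $\theta/\delta^2\to\infty$) | $I_t(\theta)=\infty$ | $\nu\le 1/t$ |
| retained between iterations | $I_1(\theta)=\infty$ | $\nu\le1$ |

Both conditions allow $\theta(\delta)=o(\delta)$, in which case the model error can be of order $\delta$ and the hypothesis of [7] fails. The reason for the tests is as follows. Each reduction of the radius gives one more chance, of size about $\theta(\delta)/\delta$, to land close to a constraint. A recomputed working set forgets such a landing when the radius shrinks further, so it may need $t$ of them at a single scale.

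With one active constraint, our necessity result holds near every strict first-order point with a nonzero constraint gradient, and for every admissible choice of steps. For $t\ge2$ it uses affine constraints and one particular admissible choice of steps.

We borrow two techniques. Random scaling of steps is used in nonsmooth optimization in [10, 17], there for estimating function differences. A potential combining the objective with the radius is standard for stochastic trust region methods [6]. The form of our test is that of Khintchine's theorem on simultaneous approximation [12]. A nonconvergence analysis of a different randomized method is given in [11].

The rest of the paper is organized as follows. Section 2 describes the algorithm. Section 3 proves that the tests are sufficient, and Section 4 that they are necessary. Section 5 treats unscaled steps on a linear program, and shows in particular that [1, Theorem 3.1] does not hold as stated. Section 6 contains concluding remarks.

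**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for a unit coordinate vector, and $B(x,r)$ for a closed ball. For real $s$, we put $[s]^+=\max\{s,0\}$ and $[s]^-=\max\{-s,0\}$, and $\langle s\rangle$ is the distance from $s$ to the nearest integer. The indicator of an event is $\mathbf 1\{\cdot\}$.

## 2. ALGORITHM

We consider
$$\min_x f(x)\quad\text{s.t.}\quad c_i(x)\ge0,\quad i=1,\dots,m, \tag{NLP}$$
where $f,c_i:\mathbb R^n\to\mathbb R$ are twice continuously differentiable. For a fixed $\mu>0$, let
$$p(x):=\mu f(x)+\sum_{i=1}^m[c_i(x)]^-,\qquad \mathrm{AC}(x,\varepsilon):=\{i:|c_i(x)|\le\varepsilon\}.$$
Given $x$ and a set $W\supseteq \mathrm{AC}(x,0)$, define the smooth function
$$p_{x,W}(y):=\mu f(y)-\sum_{i\notin W,\ c_i(x)<0}c_i(y).$$
For $W=\mathrm{AC}(x,\varepsilon)$, this is the $\varepsilon$-active penalty function of [1, 8], with its index sets frozen at $x$. If $c_i(x)c_i(y)\ge0$ for all $i\notin W$, then
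$$p(y)=p_{x,W}(y)+\sum_{i\in W}[c_i(y)]^-. \tag{2.1}$$

**Definition 2.1.** A point $x$ is *stationary* if, with $W=\mathrm{AC}(x,0)$, there are multipliers such that $\nabla p_{x,W}(x)=\sum_{i\in W}\lambda_i\nabla c_i(x)$. It is a *first-order point* if they can be taken in $[0,1]$, and a *strict first-order point* if they can be taken in $(0,1)$. It is a *$(\tau,\bar\varepsilon)$-first-order point* if, with $W=\mathrm{AC}(x,\bar\varepsilon)$, there are $\lambda_i\in[-\tau,1+\tau]$ such that
$$\Big\|\nabla p_{x,W}(x)-\sum_{i\in W}\lambda_i\nabla c_i(x)\Big\|\le\tau .$$

**Definition 2.2.** A *tolerance function* is a function $\theta(\delta)=\delta\,a(\delta)$, where $a:(0,\infty)\to[0,\infty)$ is nondecreasing.

By monotonicity, for any $\gamma\in(0,1)$ and $\delta>0$,
$$I_q(\theta)=\infty\quad\Longleftrightarrow\quad\sum_{l\ge0}a(\gamma^l\delta)^q=\infty. \tag{2.2}$$

Fix the target accuracies $\tau,\bar\varepsilon>0$ and let $\varepsilon_k:=\min\{\theta(\delta_k),\bar\varepsilon/2\}$. The working set is formed either by the *plain rule*
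$$W_k:=\mathrm{AC}(x_k,\varepsilon_k), \tag{P}$$
which is how [1] obtains it from $\varepsilon_k$, or by the *retaining rule*
$$W_k:=\mathrm{AC}(x_k,\varepsilon_k)\cup\big(W_{k-1}\cap \mathrm{AC}(x_k,\bar\varepsilon)\big). \tag{R}$$
In (R) we set $W_{-1}=\emptyset$, and an index dropped at iteration $k-1$ is first removed from $W_{k-1}$.

Let $p_k:=p_{x_k,W_k}$. Let $A_k$ have the columns $\nabla c_i(x_k)$, $i\in W_k$, and let the columns of $Z_k$ be an orthonormal basis of the null space of $A_k^T$. The projected gradient is $g_k:=Z_k^T\nabla p_k(x_k)$, understood as zero when that null space is trivial.

As in [1], a step has a horizontal and a vertical part:
$$d_k:=Z_kw_k+v_k,\qquad v_k:=-\beta_kA_k(A_k^TA_k)^{-1}[c(x_k+Z_kw_k)]_{W_k},\qquad\beta_k\in[0,1].$$
For a symmetric matrix $H_k$, put
$$Q_k:=-g_k^Tw_k-\tfrac12w_k^TH_kw_k,\qquad \mathrm{Pred}_k:=Q_k-\nabla p_k(x_k)^Tv_k .$$
It follows that
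$$\mathrm{Pred}_k=-\nabla p_k(x_k)^Td_k-\tfrac12w_k^TH_kw_k. \tag{2.3}$$

**Definition 2.3.** A rule for choosing $(H_k,w_k,\beta_k)$ is *admissible* if there are constants $\kappa_H\ge0$, $\kappa_c>0$ and $\eta\in(0,1)$ such that always
$$\|H_k\|\le\kappa_H,\qquad\|w_k\|\le\delta_k,\qquad\|v_k\|\le\delta_k,\qquad\nabla p_k(x_k)^Tv_k\le\eta Q_k,$$
$$Q_k\ge\kappa_c\|g_k\|\min\Big\{\frac{\|g_k\|}{1+\kappa_H},\,\delta_k\Big\}.$$

With bounded $H_k$, the steps of [1] are admissible with $\kappa_c=1/2$; see [9, Theorem 6.3.1]. There the vertical part is zero in infeasible iterations, and is otherwise as long as these conditions permit. Every admissible step satisfies $\|d_k\|\le2\delta_k$. If $\|g_k\|>\tau$ and $\delta_k\le\delta_{\max}$, it also satisfies
$$\mathrm{Pred}_k\ge\sigma\delta_k,\qquad\sigma=\sigma(\tau):=(1-\eta)\kappa_c\tau\min\Big\{1,\frac{\tau}{(1+\kappa_H)\delta_{\max}}\Big\}. \tag{2.4}$$

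We can now state the algorithm. It omits the penalty update and the Newton phase of [1], and it scales each trust region step by a random factor.

---

**Algorithm A.** A trust region projected exact penalty algorithm with scaled steps.

**Parameters:** a tolerance function $\theta$; $\tau,\bar\varepsilon,\delta_{\max}>0$; $0<\rho^{\rm s}\le\rho^{\rm vs}<1$; $0<\gamma_c<1<\gamma_e$.

Given $x_0$ and $\delta_0\in(0,\delta_{\max}]$, do the following for $k=0,1,\dots$

1. Form $W_k$ by (P) or (R), and compute $g_k$.

2. *Trust region iteration.* If $\|g_k\|>\tau$, compute $d_k$ by an admissible rule. Then draw $U_k$ uniformly from $(0,1)$ and set
$$\rho_k:=\frac{p(x_k)-p(x_k+U_kd_k)}{U_k\,\mathrm{Pred}_k}.$$
   - If $\rho_k<\rho^{\rm s}$, the iteration *fails*. Set $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma_c\delta_k$.
   - Otherwise it is *successful*. Set $x_{k+1}=x_k+U_kd_k$. Set $\delta_{k+1}=\min\{\gamma_e\delta_k,\delta_{\max}\}$ if $\rho_k\ge\rho^{\rm vs}$ (*very successful*), and $\delta_{k+1}=\delta_k$ if not.

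3. *Local iteration.* If $\|g_k\|\le\tau$, let $\bar W=\mathrm{AC}(x_k,\bar\varepsilon)$, let $\bar A$ be the matrix of the corresponding gradients, and let $\lambda$ minimize $\|\nabla p_{x_k,\bar W}(x_k)-\bar A\lambda\|$.
   - If all $\lambda_i\in[-\tau,1+\tau]$, stop.
   - Otherwise drop an index $j$ with $\lambda_j\notin[-\tau,1+\tau]$ and set $d=-\operatorname{sgn}(\lambda_j)\bar A(\bar A^T\bar A)^{-1}e_j$. Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
   $$p(x_k+\alpha d)\le p(x_k)+\tfrac\alpha2\min\{\lambda_j,1-\lambda_j\}.$$
   Set $x_{k+1}=x_k+\alpha d$ and $\delta_{k+1}=\delta_k$.

---

The variables $U_k$ are independent, and $\mathscr F_k$ is the $\sigma$-field generated by $U_0,\dots,U_{k-1}$. All choices made at iteration $k$ before $U_k$ is drawn are $\mathscr F_k$-measurable.

## 3. GLOBAL CONVERGENCE

In this section we show that divergence of the integral implies almost sure termination. We use the following assumptions.

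**Assumption 3.1.** The level set $\Omega:=\{x:p(x)\le p(x_0)\}$ is compact.

**Assumption 3.2.** There is an integer $t\ge1$ such that, for every $x\in\Omega$, the set $\mathrm{AC}(x,\bar\varepsilon)$ has at most $t$ elements and the corresponding gradients are linearly independent.

**Assumption 3.3.** If rule (P) is used, then $\theta(\delta)/\delta^2\to\infty$ as $\delta\downarrow0$.

By compactness, Assumption 3.2 holds for all small $\bar\varepsilon$ if it holds with $\mathrm{AC}(x,0)$ in place of $\mathrm{AC}(x,\bar\varepsilon)$. We assume neither strict complementarity nor finiteness of the set of stationary points.

All iterates lie in $\Omega$. Let $\mathscr X$ be a closed ball containing every point within distance $2\delta_{\max}+1$ of $\Omega$, and let $L\ge1$ bound all $\|\nabla c_i\|$ on $\mathscr X$. In this section, the constants implied by $O(\cdot)$ are deterministic and independent of $k$.

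The first lemma shows that the model is reliable until the step meets a constraint outside the working set. No bound such as $\varepsilon_k\le\delta_k^2$ is needed.

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold. There is $K>0$ such that, at every trust region iteration and for all $u\in(0,1]$,*
$$|c_i(x_k+ud_k)-(1-u\beta_k)c_i(x_k)|\le Ku\delta_k^2,\qquad i\in W_k. \tag{3.1}$$
*If, in addition, $c_i(x_k+sd_k)\neq0$ for all $i\notin W_k$ and $0\le s<u$, then*
$$p(x_k)-p(x_k+ud_k)\ge u\,(\mathrm{Pred}_k-K\delta_k^2). \tag{3.2}$$

*Proof.* For $i\in W_k$ we have $\nabla c_i(x_k)^TZ_k=0$. Hence
$$\nabla c_i(x_k)^Td_k=-\beta_kc_i(x_k+Z_kw_k)=-\beta_kc_i(x_k)+O(\delta_k^2),$$
and Taylor's theorem gives (3.1). Since $0\le1-u\beta_k\le1$, it follows that
$$[c_i(x_k+ud_k)]^-\le[c_i(x_k)]^-+O(u\delta_k^2),\qquad i\in W_k.$$
By (2.3) and Taylor's theorem,
$$p_k(x_k+ud_k)-p_k(x_k)=-u\,\mathrm{Pred}_k+O(u\delta_k^2).$$
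Under the additional hypothesis, (2.1) applies at both $x_k$ and $x_k+ud_k$. Adding the last two estimates and enlarging $K$ gives (3.2). □

Fix $\delta_*>0$ so small that
$$K\delta_*\le(1-\rho^{\rm vs})\sigma,\qquad\gamma_e\delta_*\le\delta_{\max},\qquad\theta(\gamma_e\delta_*)\le\bar\varepsilon/2,\qquad2L\delta_*\le\bar\varepsilon. \tag{3.3}$$
Under rule (P), Assumption 3.3 lets us require also that
$$K\delta^2\le(\gamma_e-1)\theta(\delta)\qquad\text{for }0<\delta\le\delta_*. \tag{3.4}$$

We use the following terms.

- A trust region iteration with $\delta_k\le\delta_*$ is *small*. Every other iteration is *exceptional*.
- A small iteration is *blocked* if some $c_i$ with $i\notin W_k$ vanishes on the segment $[x_k,x_k+d_k]$. This is known before $U_k$ is drawn.
- A small iteration is a *capture* if it is very successful and $W_{k+1}\not\subseteq W_k$.

Put $\pi(\delta):=\min\{1,a(\delta)/(2L)\}$. The next lemma says that whenever a small iteration can fail, it can also be a capture.

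**Lemma 3.2.** *Let Assumptions 3.1–3.3 hold, and let iteration $k$ be small.*

*(a) If it is not blocked, then it is very successful.*

*(b) If it is blocked, then $|W_k|\le t-1$, and the conditional probability of a capture, given $\mathscr F_k$, is at least $\pi(\delta_k)$.*

*(c) If it is very successful, then $\delta_{k+1}=\gamma_e\delta_k$. Under rule (P) we then also have $W_k\subseteq W_{k+1}$.*

*Proof.* By (2.4) and (3.3), inequality (3.2) with $u=U_k$ implies $\rho_k\ge\rho^{\rm vs}$. This proves (a).

For (b), let $u^*\in(0,1]$ be the smallest $u$ at which a constraint outside $W_k$ vanishes at $x_k+ud_k$, and let $c_i$ be such a constraint. The function $u\mapsto c_i(x_k+ud_k)$ has Lipschitz constant $2L\delta_k$. Hence $|c_i(x_k)|\le2L\delta_*\le\bar\varepsilon$, so that $W_k\cup\{i\}\subseteq\mathrm{AC}(x_k,\bar\varepsilon)$ and $|W_k|\le t-1$.

Since $i\notin W_k$, we have $|c_i(x_k)|>\theta(\delta_k)$, and so $u^*>\pi(\delta_k)$. The interval $[u^*-\pi(\delta_k),u^*]$ therefore lies in $(0,1]$. If $U_k$ falls in it, then (3.2) applies and the iteration is very successful. Moreover,
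$$|c_i(x_{k+1})|\le2L\delta_k\pi(\delta_k)\le\theta(\delta_k)\le\varepsilon_{k+1},$$
so $i\in W_{k+1}$.

The first claim in (c) follows from (3.3). Under (P), for $i\in W_k$, inequalities (3.1) and (3.4) and the monotonicity of $a$ give
$$|c_i(x_{k+1})|\le\theta(\delta_k)+K\delta_k^2\le\gamma_e\theta(\delta_k)\le\theta(\gamma_e\delta_k)=\varepsilon_{k+1}.\qquad\square$$

The following lemma is a uniform version of the usual estimate for dropping steps; compare [8] and [1, Lemma 3.9].

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold. The number of local iterations is bounded by a deterministic constant. If Algorithm A stops, it does so at a $(\tau,\bar\varepsilon)$-first-order point.*

*Proof.* Write $\bar p=p_{x_k,\bar W}$. Since $W_k\subseteq\bar W$, the vector $\nabla\bar p(x_k)-\nabla p_k(x_k)$ lies in the range of $\bar A$. The least squares residual is therefore the projection of $\nabla p_k(x_k)$ onto the null space of $\bar A^T$. That space is contained in the null space of $A_k^T$, so the residual has norm at most $\|g_k\|\le\tau$. This proves the second statement.

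By compactness and Assumption 3.2, the dropping directions are uniformly bounded. If $\alpha\|d\|\le\min\{1,\bar\varepsilon/L\}$, no constraint outside $\bar W$ changes sign. Furthermore,
$$\nabla\bar p(x_k)^Td=-|\lambda_j|,\qquad\bar A^Td=-\operatorname{sgn}(\lambda_j)e_j.$$
Thus $\sum_{i\in\bar W}[c_i]^-$ increases by at most $\alpha+O(\alpha^2)$ if $\lambda_j>1$, and by at most $O(\alpha^2)$ if $\lambda_j<0$. By (2.1),
$$p(x_k+\alpha d)\le p(x_k)+\alpha\min\{\lambda_j,1-\lambda_j\}+O(\alpha^2).$$
The minimum is less than $-\tau$, so the accepted $\alpha$ is bounded away from zero. Each dropping step therefore reduces $p$ by a fixed positive amount, while $p$ is bounded below on $\Omega$. □

Next we bound the sum of the radii. This lemma uses only the radius update, and we will apply it again in Section 4.

**Lemma 3.4.** *Let $S\le T$ be stopping times and let $\sigma'>0$. Let $\Phi_k$ be adapted, nonnegative and nonincreasing for $S\le k\le T$. Suppose that $\Phi_k-\Phi_{k+1}\ge\sigma'U_k\delta_k$ at every successful iteration in $[S,T)$. Then, on $\{S<\infty\}$,*
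$$\mathbb E\Big[\sum_k\delta_k\ \Big|\ \mathscr F_S\Big]\le C_0\Big(\delta_S+\frac{\Phi_S}{\sigma'}\Big),$$
*where the sum is over the trust region iterations in $[S,T)$, and $C_0$ depends only on $\gamma_c$ and $\gamma_e$.*

*Proof.* Put
$$\xi:=\frac{1-\gamma_c}{2(\gamma_e-\gamma_c)},\qquad\Lambda_k:=\delta_k+\frac{\gamma_e-\gamma_c}{\sigma'\xi}\,\Phi_k.$$
Local iterations do not increase $\Lambda_k$. At a trust region iteration, consider separately a failure, a success with $U_k\ge\xi$, and a success with $U_k<\xi$. In each case,
$$\Lambda_{k+1}-\Lambda_k\le-(1-\gamma_c)\delta_k+(\gamma_e-\gamma_c)\delta_k\mathbf 1\{U_k<\xi\}.$$
Given $\mathscr F_k$, the right side has expectation $-\frac12(1-\gamma_c)\delta_k$. Sum over $S\le k<\min\{T,S+N\}$, use $\Lambda_k\ge0$, and let $N\to\infty$. □

**Lemma 3.5.** *Let Assumptions 3.1–3.3 hold. The sum of the radii over all trust region iterations has finite expectation. So does the number of exceptional iterations and, under rule (R), the number of captures.*

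*Proof.* For the first claim, apply Lemma 3.4 with $\Phi_k=p(x_k)-\min_\Omega p$ and $\sigma'=\rho^{\rm s}\sigma$. The number of trust region iterations with $\delta_k>\delta_*$ is at most $\sum_k\delta_k/\delta_*$. Together with Lemma 3.3, this gives the second claim. The same two facts show that the path length $\sum_k\|x_{k+1}-x_k\|$ has finite expectation.

Under (R), an index enters the working set with $|c_i|\le\bar\varepsilon/2$. It leaves either by being dropped or when $|c_i|>\bar\varepsilon$. In the latter case the iterates have travelled at least $\bar\varepsilon/(2L)$ since it entered. The number of exits is thus at most the number of local iterations plus $2mL/\bar\varepsilon$ times the path length. The number of entries exceeds the number of exits by at most $m$, and every capture produces an entry. □

We are now ready for the main result of this section.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold. Put $q=t$ under rule (P) and $q=1$ under rule (R). The number $F$ of failed iterations satisfies*
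$$\mathbb E\sum_{l=0}^{F}\pi(\gamma_c^l\delta_0)^q<\infty. \tag{3.5}$$
*Consequently, if $I_q(\theta)=\infty$, then almost surely Algorithm A stops at a $(\tau,\bar\varepsilon)$-first-order point.*

*Proof.* Cut the run into *rounds*, each ending with a failed iteration, except possibly the last. Round $l$ is preceded by exactly $l$ failures. It begins at a stopping time $S_l$, which is finite exactly when $F\ge l$. Only failures reduce the radius, so $\delta_k\ge\gamma_c^l\delta_0$ throughout round $l$. Put $\pi_l:=\pi(\gamma_c^l\delta_0)$.

Call a round *productive* if it contains an exceptional iteration or, under (R), a capture. We claim that, on $\{F\ge l\}$,
$$\mathbb P(\text{round }l\text{ is productive}\mid\mathscr F_{S_l})\ge\pi_l^q. \tag{3.6}$$

By Lemma 3.2, a small unblocked iteration does not end the round and multiplies the radius by $\gamma_e$. Only finitely many such iterations can follow one another. Every round therefore reaches an iteration that is exceptional or blocked. Under (R), Lemma 3.2(b) now gives (3.6).

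Under (P), consider the blocked iterations of the round that precede any exceptional iteration of that round. Let $\mathscr E$ be the event that the first $t$ of them, or all of them if there are fewer, are captures. Conditioning successively at these stopping times, Lemma 3.2(b) gives $\mathbb P(\mathscr E\mid\mathscr F_{S_l})\ge\pi_l^t$.

On $\mathscr E$, every iteration of the round is very successful until an exceptional iteration or a $(t+1)$st blocked iteration is reached. By Lemma 3.2(c), the working set loses no index during this time, and it gains at least one at each capture. A $(t+1)$st blocked iteration would thus have $|W_k|\ge t$, contrary to Lemma 3.2(b). Hence an exceptional iteration is reached, and (3.6) holds.

Summing (3.6) over $l$ bounds the left side of (3.5) by the expected number of productive rounds. This is finite by Lemma 3.5.

If $I_q(\theta)=\infty$, then $\sum_l\pi_l^q=\infty$ by (2.2), so (3.5) forces $F<\infty$ almost surely. The radii are then bounded away from zero. Their sum over the trust region iterations is almost surely finite, so there are finitely many such iterations. Lemma 3.3 completes the proof. □

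**Remark 3.1.** If $a\ge2L$, then no small iteration is blocked. The radius stays bounded away from zero, and the algorithm terminates even with $U_k\equiv1$. This is the classical regime described in Section 1. Theorem 3.1 covers $a\equiv\kappa$ for every $\kappa>0$, as well as functions $a$ that tend to zero slowly enough.

## 4. LOCAL JAMMING

We now show that the algorithm jams when the integral converges. The analysis is local and does not use Assumptions 3.1–3.3.

**Assumption 4.1.** The point $x^*$ is a strict first-order point with active set $\{1,\dots,t\}$, where $t\ge1$, and multipliers $\lambda_i^*\in(0,1)$. The active gradients are linearly independent.

Let $\mathscr B$ be a closed ball about $x^*$ on which $c_{t+1},\dots,c_m$ do not vanish and $A(x):=[\nabla c_1(x)\ \cdots\ \nabla c_t(x)]$ has full column rank. On $\mathscr B$ we have $p=\mathscr L+\Psi$, where
$$\mathscr L:=p_{x^*,\{1,\dots,t\}}-\sum_{i\le t}\lambda_i^*c_i,\qquad\Psi:=\sum_{i\le t}\big(\lambda_i^*c_i+[c_i]^-\big).$$
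Note that $\nabla\mathscr L(x^*)=0$. Put
$$\Psi_k:=\Psi(x_k),\qquad M_k:=\max_{i\le t}|c_i(x_k)|,\qquad\underline\lambda:=\min_{i\le t}\min\{\lambda_i^*,1-\lambda_i^*\},$$
and let $i_k$ be the first index attaining $M_k$. Then
$$\underline\lambda M_k\le\Psi_k\le tM_k. \tag{4.1}$$

Suppose that
$$x_k\in\mathscr B\qquad\text{and}\qquad W_k\subseteq\{1,\dots,t\}\setminus\{i_k\}. \tag{4.2}$$
With $A=A(x_k)$, let $b_k:=-\operatorname{sgn}(c_{i_k}(x_k))A(A^TA)^{-1}e_{i_k}$, so that $A_k^Tb_k=0$. We have
$$\nabla p_k=\nabla\mathscr L+\sum_{i\le t}\hat\lambda_i\nabla c_i, \tag{4.3}$$
where $\hat\lambda_i=\lambda_i^*-1$ if $i\notin W_k$ and $c_i(x_k)<0$, and $\hat\lambda_i=\lambda_i^*$ otherwise. After shrinking $\mathscr B$, there is therefore a constant $\tau_0>0$ such that (4.2) implies
$$\|g_k\|\ge-\frac{\nabla p_k(x_k)^Tb_k}{\|b_k\|}\ge\frac{\underline\lambda}{\|b_k\|}-\|\nabla\mathscr L(x_k)\|>\tau_0. \tag{4.4}$$

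We call $d_k=\delta_kb_k/\|b_k\|$, with $H_k=0$ and $\beta_k=0$, the *edge step*. Since $\|g_k\|$ is bounded on $\mathscr B$, inequality (4.4) shows that this step satisfies Definition 2.3. Using it when (4.2) holds, and the Cauchy point otherwise, defines an admissible rule.

**Assumption 4.2.** One of the following holds.

(i) We have $t=1$. The step rule is any admissible rule, and either (P) or (R) is used.

(ii) The functions $c_1,\dots,c_t$ are affine, rule (P) is used, and the edge step is taken whenever (4.2) holds.

We consider starting data with
$$x_0\in B(x^*,r),\qquad\delta_0\le|c_i(x_0)|\le2\delta_0,\quad i=1,\dots,t. \tag{4.5}$$
For a number $D\ge\delta_0$, define the stopping time
$$T:=\inf\{k:\ \delta_k>D\ \text{ or }\ M_k\le\theta(\delta_k)\}.$$
In this section $L\ge1$ bounds the constraint gradients on $\mathscr B$. The letter $C$ denotes constants that depend only on the problem, the constants of the step rule, and $\rho^{\rm s},\rho^{\rm vs},\gamma_c,\gamma_e,\delta_{\max}$.

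**Lemma 4.1.** *Let Assumptions 4.1 and 4.2 hold. There are $r,D_0,\sigma_1>0$ with the following property. If $\tau\le\tau_0$, $\delta_0\le D\le D_0$ and (4.5) holds, then every $k<T$ is a trust region iteration satisfying (4.2) and $\|d_k\|\le\delta_k$. Moreover, for $k<T$:*

*(a) If the iteration is successful, then $\Psi_k-\Psi_{k+1}\ge\sigma_1U_k\delta_k$.*

*(b) For every $\epsilon\ge0$, we have $\mathbb P(|c_{i_k}(x_k+U_kd_k)|\le\epsilon\mid\mathscr F_k)\le C\epsilon/\delta_k$.*

*(c) If $\Psi_k>tL\delta_k$, then $\delta_{k+1}=\gamma_e\delta_k$.*

*Proof.* Let $\sigma_0:=\sigma(\tau_0)$ as in (2.4), and let $\sigma_1:=\rho^{\rm s}\sigma_0/2$. Choose $r$ so that $B(x^*,3r)\subseteq\mathscr B$ and $\|\nabla\mathscr L\|\le\sigma_1$ on $B(x^*,3r)$. Choose
$$D_0\le\min\Big\{r,\ \frac{\sigma_1r}{2t},\ \frac{\delta_{\max}}{\gamma_e}\Big\}$$
so that $\theta(D_0)<|c_i|$ on $\mathscr B$ for all $i>t$. We will reduce $D_0$ further below.

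We prove the first assertions and (a) by induction on $k<T$. If they hold at all earlier iterations, then
$$\sum_{j<k}\|x_{j+1}-x_j\|\le\frac{\Psi_0}{\sigma_1}\le\frac{2t\delta_0}{\sigma_1}\le r. \tag{4.6}$$
Thus $x_k\in B(x^*,2r)$. Since $M_k>\theta(\delta_k)$ and $\delta_k\le D_0$, condition (4.2) holds. In case (i), the working set has been empty throughout, under either rule. By (4.4), the iteration is a trust region iteration and $\mathrm{Pred}_k\ge\sigma_0\delta_k$. In both cases $v_k=0$, so $\|d_k\|\le\delta_k$ and the step stays in $B(x^*,3r)$. A success reduces $p$ by at least $2\sigma_1U_k\delta_k$ and changes $\mathscr L$ by at most $\sigma_1U_k\delta_k$. This gives (a).

For (b), it suffices to show that the derivative of $u\mapsto c_{i_k}(x_k+ud_k)$ has absolute value at least $\delta_k/C$ on $[0,1]$. In case (ii), that absolute value equals $\delta_k/\|b_k\|$. In case (i), equations (2.3) and (4.3), together with $|\hat\lambda_1|<1$, give
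$$|\nabla c_1(x_k)^Td_k|\ge\sigma_0\delta_k-\sigma_1\delta_k-\tfrac12\kappa_H\delta_k^2 .$$
Along the step the derivative changes by at most $C\delta_k^2$. Since $\sigma_1<\sigma_0/2$, the required bound holds for small $D_0$.

Under the hypothesis of (c), we have $M_k>L\delta_k$, so $c_{i_k}$ does not vanish along the step. The other constraints with index at most $t$ are constant along it, and those with index greater than $t$ do not vanish on $\mathscr B$. The proof of (3.2) uses only derivative bounds along the step, so it applies here. For small $D_0$ it gives $\rho_k\ge\rho^{\rm vs}$. □

The next lemma shows that the radius spends a bounded expected time at each scale.

**Lemma 4.2.** *In the setting of Lemma 4.1, for every stopping time $S$ and every $h>0$,*
$$\mathbb E\Big[\sum_{S\le k<T}\frac{\mathbf 1\{\delta_k\ge h\}}{\delta_k}\ \Big|\ \mathscr F_S\Big]\le\frac Ch .$$

*Proof.* Call $k\in[S,T)$ a *visit* if $h\le\delta_k\le2h$. It suffices to bound the conditional expected number of visits by a constant independent of $h$. The result then follows by replacing $h$ with $2^jh$ and summing over $j\ge0$.

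Put $K_1:=2tL/\gamma_c$. By Lemma 4.1(a), $\Psi_k$ is nonincreasing up to time $T$. As long as $\Psi_k>K_1h$, Lemma 4.1(c) shows that every iteration with $\delta_k\le2h/\gamma_c$ multiplies the radius by $\gamma_e$. During this period the radius crosses $[h,2h]$ at most once, upwards. This accounts for at most $1+\log2/\log\gamma_e$ visits.

Let $S'$ be the first visit with $\Psi_{S'}\le K_1h$, if there is one. By Lemma 3.4 with $\Phi=\Psi$, the conditional expected sum of the radii over $[S',T)$ is at most $C_0(2+K_1/\sigma_1)h$. Each visit contributes at least $h$ to this sum. □

We now come to the estimate that produces the exponent $t$. To have $M_T\le\theta(\delta_T)$, each of the $t$ constraints must land close to zero. The difficulty is that such landings are likely at small radii, and the radius might grow back afterwards. The proof shows that this regrowth is unlikely enough to offset the gain.

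**Lemma 4.3.** *In the setting of Lemma 4.1, suppose that $\theta(D)<\delta_0$. Then, for $0<\Delta\le D/2$,*
$$\mathbb P(T<\infty,\ \Delta<\delta_T\le2\Delta)\le C\,a(2\Delta)^t .$$

*Proof.* Put $\epsilon:=\theta(2\Delta)$, $N:=2t+1$ and $\Delta_1:=\gamma_e^{-N}\Delta$. We must bound the probability by $C(\epsilon/\Delta)^t$. Call an iteration $k<T$

- an *$h$-hit* if $\delta_k\ge h$ and $|c_{i_k}(x_k+U_kd_k)|\le\epsilon$;
- an *$R$-success* if it is successful, $\delta_k\ge\Delta_1$ and $\Psi_k\le R$.

By Lemma 4.1(a), a success requires $U_k\le\Psi_k/(\sigma_1\delta_k)$. Combine this and Lemma 4.1(b) with Lemma 4.2. From any stopping time onwards, the conditional probability of some $h$-hit is at most $C\epsilon/h$, and that of some $R$-success is at most $CR/\Delta$.

Fix the order in which several such events occur, and condition successively just after each first occurrence. Summing over the possible orders, we obtain, for $j_1+j_2\le N$,
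$$\mathbb P\big(j_1\ h\text{-hits and }j_2\ R\text{-successes occur at distinct iterations}\big)\le C\Big(\frac\epsilon h\Big)^{j_1}\Big(\frac R\Delta\Big)^{j_2}. \tag{4.7}$$

Now suppose that $T<\infty$ and $\Delta<\delta_T\le2\Delta$. Since $\delta_T\le D$,
$$M_T\le\epsilon\le\theta(D)<\delta_0\le|c_i(x_0)|,\qquad i\le t.$$
For $i\le t$, the value of $c_i$ changes only at successful iterations with $i_k=i$. So for each such $i$ there is a last iteration of this kind before $T$, which we call its *last move*. These $t$ iterations are distinct, and each ends with $|c_i|\le\epsilon$. Let $h^*$ be the smallest radius among them, attained at iteration $k^*$.

If $h^*\ge\Delta_1$, then there are $t$ distinct $\Delta_1$-hits. By (4.7), this has probability at most $C(\epsilon/\Delta)^t$.

Suppose that $h^*<\Delta_1$. The radius grows from $h^*$ to more than $\gamma_e^N\Delta_1$, and it grows only at successes, by a factor of at most $\gamma_e$. Hence at least $N$ successes lie strictly between $k^*$ and $T$. The last $N$ of them have radius at least $\Delta_1$, and at least $t+1$ of these are not last moves. Also $M_{k^*}\le Lh^*+\epsilon$, so by (4.1) all of them satisfy
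$$\Psi_k\le\Psi_{k^*}\le t(Lh^*+\epsilon).$$

If $h^*\le\epsilon$, we have found at least $t$ distinct $R$-successes with $R=t(L+1)\epsilon$. By (4.7), this has probability at most $C(\epsilon/\Delta)^t$.

If $\epsilon<h^*<\Delta_1$, choose $j\ge1$ so that $h:=2^{-j}\Delta_1$ satisfies $h\le h^*<2h$. We have then found $t$ $h$-hits and $t+1$ $R$-successes with $R=2t(L+1)h$, all at distinct iterations. For a given $j$, this has probability at most
$$C\Big(\frac\epsilon h\Big)^{t}\Big(\frac h\Delta\Big)^{t+1}\le C\,2^{-j}\Big(\frac\epsilon\Delta\Big)^t.$$
Summing over $j$ completes the proof. □

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, let $I_t(\theta)<\infty$, and let $\tau\le\tau_0$. Consider the event that Algorithm A never performs a local iteration and its iterates converge to a point $\bar x$ with*
$$c_1(\bar x)=\dots=c_t(\bar x)=0,\qquad\|\bar x-x_0\|\le2t\delta_0/\sigma_1.$$
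*The probability of this event tends to $1$ as $\delta_0\downarrow0$, uniformly over the starting points satisfying (4.5).*

*Proof.* Fix $J\ge1$ and take $D=J\delta_0$. Since $I_t(\theta)<\infty$, we have $a(\delta)\to0$ as $\delta\downarrow0$. Thus, for small $\delta_0$, both $D\le D_0$ and $\theta(D)<\delta_0$.

If $T<\infty$ and $\delta_T>D$, then $\delta_{T-1}>D/\gamma_e$. Lemma 3.4 gives $\mathbb E\sum_{k<T}\delta_k\le C\delta_0$, so by Markov's inequality this has probability at most $C/J$. Applying Lemma 4.3 with $\Delta=D/2,D/4,\dots$, we obtain
$$\mathbb P(T<\infty)\le\frac CJ+C\sum_{j\ge0}a(2^{-j}J\delta_0)^t\le\frac CJ+\frac{C}{\log 2}\int_0^{2J\delta_0}a(\delta)^t\,\frac{d\delta}\delta. \tag{4.8}$$

On $\{T=\infty\}$ there is no local iteration, and (4.6) shows that the iterates converge to a point $\bar x$ within the stated distance. On this event $\sum_k\delta_k<\infty$ almost surely, so there are failures at arbitrarily small radii. By Lemma 4.1(c), a failure requires $\Psi_k\le tL\delta_k$. Hence $\Psi(\bar x)=0$, and $c_1,\dots,c_t$ vanish at $\bar x$.

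Finally, let $\delta_0\downarrow0$ in (4.8), and then let $J\to\infty$. □

We can now answer the question of Section 1. Fix $\mu,\rho^{\rm s},\rho^{\rm vs},\gamma_c,\gamma_e,\delta_{\max}$ and a working set rule. Call $\theta$ *$t$-safe* if Algorithm A stops almost surely for every admissible step rule and for all problems and data $x_0,\delta_0,\tau,\bar\varepsilon$ that satisfy Assumptions 3.1 and 3.2 with this $t$.

**Theorem 4.2.** *Let $\theta$ be a tolerance function and let $t\ge1$.*

*(1) Under rule (R), $\theta$ is $t$-safe if and only if $I_1(\theta)=\infty$.*

*(2) Under rule (P), $I_t(\theta)=\infty$ is necessary for $\theta$ to be $t$-safe. It is also sufficient if $\theta(\delta)/\delta^2\to\infty$ as $\delta\downarrow0$.*

*When the relevant integral is finite, there is a convex quadratic program on which, for suitable admissible steps and starting data, the iterates converge to a nonstationary point with probability arbitrarily close to one.*

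*Proof.* Sufficiency is Theorem 3.1. For necessity, let $q=1$ in case (1) and $q=t$ in case (2). For $x=(y,z)\in\mathbb R^q\times\mathbb R$, take
$$\mu f(x)=\tfrac12\sum_{i=1}^qy_i+\tfrac12z^2,\qquad c_i(x)=y_i,\quad i=1,\dots,q.$$
Then $p=\frac12\sum_i|y_i|+\frac12z^2$, and Assumptions 3.1 and 3.2 hold. The origin is the only stationary point, and it satisfies Assumption 4.1 with $q$ active constraints and $\lambda_i^*=\frac12$.

Use edge steps, take $\tau\le\tau_0$, and start from $y_i=\frac32\delta_0$, $z=r/2$. By Theorem 4.1, with probability tending to one as $\delta_0\downarrow0$, the algorithm never stops and its limit has $z\ge r/4$. □

## 5. AN EXACTLY SOLVABLE TEST PROBLEM

We now remove the random scaling, so that $U_k\equiv1$, and study the linear program
$$\min_{y,z}\ \tfrac12y-\tfrac18z\quad\text{s.t.}\quad y\ge0,\quad1-z\ge0. \tag{LP}$$
Its solution is $(0,1)$, with multipliers $\frac12$ and $\frac18$. For $\mu=1$ the penalty function is exact:
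$$p(y,z)=\tfrac12|y|-\tfrac18z+[1-z]^-.$$

We use the exact Hessian $H_k=0$, exact solutions of the trust region subproblems, and the parameters of [1, Section 5]:
$$\rho^{\rm s}=\tfrac14,\qquad\rho^{\rm vs}=\tfrac34,\qquad\gamma_c=\tfrac12,\qquad\gamma_e=2,\qquad\tau=0.3.$$
We assume $\delta_{\max}\ge2\delta_0$ and $\varepsilon_k\le1$. Put $\ell_k:=4\delta_k/\sqrt{17}$ and $a_j:=a(2^{-j}\delta_0)$. The starting point lies in the half-strip
$$y_0=\omega\ell_0,\quad0<\omega<1,\qquad z_0\le-2\delta_0. \tag{5.1}$$
We say that $\omega$ *jams* if the working set stays empty and the iterates converge to a point $(0,\bar z)$ with $\bar z<0$. Such a point is feasible and not stationary.

**Theorem 5.1.** *In this setting, the following hold under either working set rule.*

*(1) If the working set is always the exact active set, then every $\omega$ that is not a dyadic rational jams.*

*(2) If $\varepsilon_k\le\theta(\delta_k)$, then the values of $\omega$ that do not jam lie in a set of measure at most $5\sum_{j\ge-1}a_j$. If $I_1(\theta)<\infty$, this bound tends to zero with $\delta_0$. For $\theta(\delta)=\delta^2$ it equals $20\delta_0$.*

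*(3) If $\varepsilon_k=\min\{\theta(\delta_k),\bar\varepsilon/2\}$ and $I_1(\theta)=\infty$, then the constraint $y\ge0$ enters the working set for almost every $\omega$.*

*(4) If $\varepsilon_k\le\delta_k/7$, then $\omega=\frac13$ jams. If, moreover, $\gamma_c$ is changed to $\frac34$, then every $\omega\in[\frac15,\frac45]$ jams.*

*Proof.* We first study the *free run*, in which the working set is kept empty. It agrees with the actual run until a constraint enters the working set.

Suppose that $y_k\neq0$ and that the step stays in $\{z<1\}$. Then $\|g_k\|=\sqrt{17}/8>\tau$. With $s_k:=|y_k|/\ell_k$,
$$d_k=\big(-\operatorname{sgn}(y_k)\ell_k,\ \tfrac14\ell_k\big),\qquad\mathrm{Pred}_k=\tfrac{17}{32}\ell_k,\qquad\rho_k=1-\tfrac{32}{17}[1-s_k]^+. \tag{5.2}$$
The iteration is successful exactly when $s_k\ge\frac{77}{128}$, and very successful exactly when $s_k\ge\frac{111}{128}$. A success reduces $|y|$ by $\min\{1,2s_k-1\}\ell_k>\ell_k/5$. Therefore
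$$\sum_{k\text{ successful}}\ell_k\le5\ell_0. \tag{5.3}$$

Let $\underline\ell_k:=\min_{i\le k}\ell_i$. Initially $|y_0|<\ell_0$. Each new minimum $\underline\ell$ is produced by a failure at $2\underline\ell$, and $|y_k|$ never increases. Hence $|y_k|<\frac{77}{64}\underline\ell_k$, and any iteration with $\ell_k=2\underline\ell_k$ fails. We conclude that
$$|y_k|<\tfrac{77}{64}\,\underline\ell_k,\qquad\ell_k\le2\underline\ell_k. \tag{5.4}$$

By (5.3) and (5.4), all iterates and trial points satisfy $z\le z_0+\frac54\ell_0+\frac12\ell_0<0$. By induction, (5.2) remains valid as long as $y_k\ne0$, and the second constraint never enters the working set.

When $\underline\ell_k=2^{-j}\ell_0$, we have
$$y_k\in\omega\ell_0+2^{-j}\ell_0\mathbb Z. \tag{5.5}$$
So if $\omega$ is not dyadic, then $y_k\ne0$ for all $k$ and the free run is infinite. If $\underline\ell_k$ were bounded away from zero, (5.3) would allow only finitely many successes, and the subsequent failures would drive $\ell_k$ to zero. Thus $\underline\ell_k\to0$. By (5.3) and (5.4), the iterates converge to $(0,\bar z)$ with $\bar z<0$. This proves (1).

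Next suppose that $|y_k|\le\theta(\delta_k)$ at a time when $\underline\ell_k=2^{-j}\ell_0$. By (5.4) and (5.5),
$$\langle2^j\omega\rangle\le\frac{2^j\,\theta(2^{1-j}\delta_0)}{\ell_0}=\frac{\sqrt{17}}2\,a_{j-1}\le2.1\,a_{j-1}. \tag{5.6}$$
The set of $\omega\in(0,1)$ satisfying (5.6) has measure at most $4.2\,a_{j-1}$. Summing over $j\ge0$ proves (2). For $\omega=\frac13$ we have $\langle2^j\omega\rangle=\frac13>2.1/7$ for all $j$, which proves the first claim in (4).

For (3), we use the following consequence of a theorem of Philipp [15]. If intervals $E_j\subseteq[0,1)$ have infinite total length, then for almost every $\omega$ the fractional part of $2^j\omega$ lies in $E_j$ for infinitely many $j$. By (2.2), almost every $\omega$ therefore satisfies
$$\langle2^j\omega\rangle\le\min\{a_j,\tfrac14\}$$
for some $j$ so large that $\theta(2^{-j}\delta_0)\le\bar\varepsilon/2$.

Consider the first $k$ in the free run with $\ell_k=2^{-j}\ell_0$. By (5.4) and (5.5), $s_k$ is within $\min\{a_j,\frac14\}$ of $0$ or of $1$. In the first case, $|y_k|\le\theta(\delta_k)=\varepsilon_k$. In the second, the iteration is successful and $|y_{k+1}|\le\theta(\delta_k)\le\varepsilon_{k+1}$. Either way, the constraint enters the working set of the actual run no later than iteration $k+1$.

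Finally, let $\gamma_c=\frac34$ and suppose that $s_k\in(\frac{19}{96},\frac{77}{96})$. If $s_k<\frac{77}{128}$, the iteration fails and $s_{k+1}=\frac43s_k<\frac{77}{96}$. Otherwise it is successful but not very successful, and $s_{k+1}=1-s_k\in(\frac{19}{96},\frac{51}{128}]$. The interval is thus invariant, and it contains $[\frac15,\frac45]$. On it, $|y_k|>\frac{19}{96}\ell_k>\delta_k/7$, so the first constraint never enters the working set. The radii do not increase and (5.3) still holds. As before, $z$ stays below a negative constant and $\ell_k\to0$, and hence $y_k\to0$. □

Parts (2) and (3) show that the integral $I_1$ also governs a deterministic method, with the starting point as the source of randomness. Part (4) shows that the random scaling cannot be removed from Theorem 3.1, even if a null set of starting points is excluded.

**Corollary 5.1.** *Run Algorithm 1 of [1] on (LP) in exact arithmetic, with the parameters of [1, Section 5] and the exact Hessians $B_k=D_k=0$. Leave the penalty parameter unchanged whenever it satisfies [1, (2.10)]. From almost every point of the half-strip (5.1), the iterates converge to a feasible nonstationary point.*

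*Proof.* That algorithm reduces $\varepsilon_k$ until $\mathrm{AC}(x_k,\varepsilon_k)=\mathrm{AC}(x_k,0)$, so its working set is the exact active set. Consider an iterate with $y_k<0$. The feasibility Cauchy point predicts a reduction $\delta_k$ of the violation. The penalty Cauchy point predicts a reduction $\ell_k$ of the violation and $\frac{17}{32}\ell_k$ of the penalty function. The conditions [1, (2.10)] thus read $\ell_k\ge0.1\,\delta_k$ and $\frac{17}{32}\ell_k\ge0.5\,\ell_k$. Both hold, so $\mu_k=1$ throughout. The gradient of the violation has norm one at these iterates, so infeasibility is never declared. The run is therefore that of Theorem 5.1(1). □

These runs satisfy Assumptions 3.1–3.5 of [1], but none of the three alternatives in [1, Theorem 3.1] occurs. The step that breaks down is [1, Lemma 3.5], where Taylor's theorem is applied to the $\varepsilon$-active penalty function although its index sets change along the step. By (5.2), the actual and predicted reductions differ by more than $\frac{51}{128}\ell_k$ at every failure, and this is not $O(\delta_k^2)$. The corollary says nothing about the floating point experiments of [1], which use safeguarded tolerances and other Hessian approximations.

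## 6. CONCLUDING REMARKS

We determined how small the activity tolerance may be in a trust region projected exact penalty algorithm with a fixed penalty parameter and randomly scaled admissible steps. Under Assumptions 3.1–3.3, the answer is divergence of the integral (1.1). The exponent is the maximal number $t$ of nearly active constraints when the working set is recomputed, and it is one when the working set is retained. The coupling $\varepsilon\le\delta^2$ fails both tests, and Lemma 3.1 shows that it is not needed for the accuracy of the model. The choice $\varepsilon=\kappa\delta$ passes both tests for every $\kappa>0$, although without random scaling it can fail on an open set of starting points.

For $t\ge2$, our proof that the exponent $t$ is necessary uses edge steps with no vertical part. Suppose that, under rule (P), the steps are required to achieve the full Cauchy decrease and to include the vertical correction. Our results then show that $I_1=\infty$ is necessary and, with Assumption 3.3, that $I_t=\infty$ is sufficient. We do not know the exact criterion for that narrower class of steps.
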